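# Posterior Sampling at Every Signal-to-Noise Ratio via Annealed Tilted Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The tilted transport of Bruna and Han samples the posterior of a linear inverse problem when the spectral width of the measurement precision is below the inverse susceptibility of the prior. For discrete priors, this forces the condition number to approach one as the signal-to-noise ratio (SNR) grows. The hardness of Ising models shows that this restriction is necessary for adversarial observations. We ask whether it is still necessary when the observation comes from the model.

We show that it is not, in a smoothed sense. Start from any matrix with condition number at most $1+c\sqrt u$, and delete each column independently with probability $u$. For every product prior on a binary, ternary or generic finite alphabet, we sample the posterior to expected total variation error $\varepsilon$ with $\tilde O(d^2/\varepsilon^2)$ denoising steps, at every SNR. The admissible spectral width thus grows linearly with the SNR, without any sparsity, incoherence or low-rank assumption. The same matrices remain NP-hard for worst-case observations. The proof replaces the Bakry–Émery criterion with a self-bounding inequality for the $H^{-1}$ norms of the coordinates, averaged over the data.

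## 1 Introduction

Given measurements $y=Ax+\sigma w$ of a signal with prior $\pi$, the posterior is a quadratic tilt of $\pi$ with precision matrix $Q=\sigma^{-2}A^\top A$. When $Q$ is a multiple of the identity, sampling the posterior is a denoising problem, which a diffusion model solves directly. Bruna and Han [BH24] quantified how far from this case one can move. Their tilted transport reduces the problem to sampling a *boosted posterior*, which is strongly log-concave when

$$\big(\lambda_{\max}(Q)-\lambda_{\min}(Q)\big)\,\chi_{\|Q\|}(\pi)<1. \tag{1}$$

Here the susceptibility $\chi_t(\pi)$ is the largest covariance norm of a denoising posterior at precision $t$.

For Gaussian mixtures, (1) gives a phase diagram with easy regions at both low and high SNR. For discrete priors the second region is missing. On the hypercube $\chi_t\equiv1$, so (1) requires a condition number of $1+O(1/\mathrm{SNR})$, and cleaner measurements weaken the guarantee. Moreover, sampling Ising models of any spectral width above one is NP-hard [GKK24].

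The hard instances, however, correspond to $y=0$, which is far from anything the model produces. This suggests the following question.

> *For observations drawn from the model, does a constant condition number make posterior sampling tractable at every SNR?*

The difficulty lies between constant and logarithmic SNR. There, many coordinates remain uncertain and the posterior is an Ising model with strong couplings. A spectral assumption allows these couplings to be sparse, dense, or a mixture of both.

We give a positive answer in the framework of smoothed analysis [ST04]. The matrix is arbitrary, except that a random fraction $u$ of its columns is deleted. Equivalently, a random fraction $u$ of the signal is revealed. Theorem 2 shows that an annealed version of tilted transport succeeds whenever

$$\lambda_{\max}(Q)-\lambda_{\min}(Q)\le c\sqrt u\;\lambda_{\max}(Q), \tag{2}$$

where $c$ depends only on the alphabet. Deletion alone does not explain the gain, since the problem stays NP-hard at $y=0$ (Proposition 1). For designs with i.i.d. columns no deletion is needed (Corollary 6). For a fixed matrix without deletion, the question remains open.

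### 1.1 Related Work

The boosted posterior originates in the covariance decomposition of Bauerschmidt and Bodineau [BB19], which Montanari and Wu [MW24] also used for regression. For Ising models, spectral width below one gives fast mixing [EKZ22, AJK+21], and this threshold is optimal in the worst case [Kun24, GKK24]. Hardness results for general diffusion priors appear in [GJP+24, MRR26].

The guarantees we know of for large spectral width all use additional structure:

- a few outlying eigenvalues [KLR22];
- bounded degree together with random fields [HLP+23, EEGP23];
- control of all small principal submatrices [BAR26, PS26];
- Gaussian disorder [KSTZ26, Li26].

Condition (2) implies none of these, even after deletion.

Several of our ingredients are borrowed. Alternating Gaussian and denoising steps is split Gibbs sampling [VDC19, XC24]. Annealing without a worst-case spectral gap is studied in [HMRW25], and our annealing bound is a finite-state version of the action bound of Guo, Tao and Chen [GTC25]. The $H^{-1}$ norms of coordinates are a standard tool for log-concave measures [BK20], and revealing random coordinates is a classical device in inference [Mon08]. The new ingredient is the one-site inequality of Proposition 4 and the bootstrap that it makes possible.

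**Notations.** Following [BH24], $\mathsf T_{Q,b}\pi$ is the probability measure proportional to $e^{-x^\top Qx/2+b\cdot x}\pi(dx)$. The density of $\mathcal N(0,Q)$ is $\gamma_Q$. For $F\subset[d]$, we write $A_F$ for the column submatrix, $Q_F$ for the principal submatrix and $\pi_F$ for the marginal. Constants $c,C,C_1$ depend only on the alphabet.

## 2 Preliminaries

**Problem Setup.** Call a finite set $\mathcal A\subset[-1,1]$ *admissible* if the sums $a+a'$, over $a<a'$ in $\mathcal A$, are distinct. Every set of two or three letters is admissible, as is almost every set of any given size. The prior is $\pi=\mu_1\otimes\dots\otimes\mu_d$, where the $\mu_j$ are arbitrary probability measures on an admissible $\mathcal A$. We assume

$$(1-\eta)L\,I\preceq Q\preceq L\,I, \tag{3}$$

so $L$ measures the SNR and $(1-\eta)^{-1}$ bounds the condition number of $Q$.

Let $F\subset[d]$ omit each index independently with probability $u\in(0,1)$. We draw $x^\star\sim\pi_F$ and observe $F$ and $y=A_Fx^\star+\sigma w$, with $w$ standard Gaussian. The posterior is

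$$\nu=\mathsf T_{Q_F,b_F}\pi_F,\qquad b=\sigma^{-2}A^\top y.$$

We pad vectors in $\mathbb R^F$ with zeros, so that $b\mid x^\star\sim\mathcal N(Qx^\star,Q)$. If the coordinates outside $F$ are revealed instead of deleted, subtracting their contribution from $y$ gives the same model.

**Normalization.** Put $R=\sqrt L$ and replace $(x,Q,b)$ by $(Rx,Q/L,b/R)$. The alphabet becomes $R\mathcal A$, and

$$K:=I-Q\quad\text{satisfies}\quad 0\preceq K\preceq\eta I.$$

We use these units everywhere except in Sections 3 and 6 and Appendix A.

**The Boosted Posterior.** Given $F$, let $p$ be the density of $b$. Define a joint law $\mathbb P_b$ of $(x,z)\in\mathbb R^d\times\mathbb R^d$ by

$$p(b)\,\mathbb P_b(x,dz)=\gamma_Q(b)\,\pi_F(x)\,e^{x\cdot z-|x|^2/2}\,\mathcal N(b,K)(dz). \tag{4}$$

The matrix $K$ may be singular. Completing the square gives

$$x\sim\nu,\qquad z\mid x\sim\mathcal N(b+Kx,K),\qquad x\mid z\sim\mathsf T_{I,z_F}\pi_F. \tag{5}$$

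The law $\nu_*$ of $z$ is the boosted posterior of [BH24]. Drawing $x$ given $z$ is the step performed by their reverse diffusion, and for our priors it can be done exactly, one coordinate at a time.

The coordinate $z_j$ is defined even when column $j$ has been deleted. The algorithm ignores these coordinates, but the analysis relies on them.

## 3 Hardness for Worst-Case Observations

We first record that the Ising barrier survives deletion.

**Proposition 1 (Hardness after Deletion).** *Let $\pi$ be uniform on $\{\pm1\}^d$ and fix $\eta,u\in(0,1)$. There is a constant $L$ such that, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm samples $\mathsf T_{Q_F,0}\pi_F$ with expected total variation error at most $1/2$ for all $Q$ satisfying (3).*

The proof, in Appendix A, is a simple variant of the reduction in [GKK24]. It follows that any guarantee under (2) must use the distribution of the observation.

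## 4 Posterior Sampling via Annealed Tilted Transport

**A Motivating Observation.** The hard instances are built from blocks whose magnetization is strongly bimodal. For data from the model, the posterior mean is at least as accurate as least squares, so $\mathbb E[\mathrm{Cov}(\nu)\mid F]\preceq Q_F^{-1}$. Hence no direction fixed in advance can typically carry such a large variance. This does not control directions that depend on the data, but it suggests an algorithm that only visits correctly specified posteriors.

**A Path of Inverse Problems.** We add noise until the problem is isotropic, and then withdraw that noise gradually. Write $P=Q_F$, draw $\zeta\sim\mathcal N(0,I_F)$, and for $s\in[0,1]$ set

$$
\begin{aligned}
P_s&=P-(1-s)^2\big(P-(1-\eta)I\big),\\
b_s&=P_sP^{-1}b_F+(1-s)\big(I-(1-\eta)P^{-1}\big)^{1/2}P_s^{1/2}\zeta .
\end{aligned}\tag{6}
$$

All these matrices commute, and a direct computation gives $b_s\mid x^\star\sim\mathcal N(P_sx^\star,P_s)$. Thus each $\nu_s=\mathsf T_{P_s,b_s}\pi_F$ is a correctly specified posterior. The path starts at the denoising posterior $\nu_0$ and ends at $\nu_1=\nu$.

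> **Algorithm 1: Annealed Tilted Transport**
>
> 1. Draw $\zeta$, then draw $x\sim\nu_0$.
> 2. Draw a Poisson process of rate $T$ on $[0,1]$.
> 3. At each of its points $s$, in increasing order, draw $z\sim\mathcal N\big(b_s+(I-P_s)x,\ I-P_s\big)$, and then draw a new $x\sim\mathsf T_{I,z}\pi_F$.
> 4. Return $x$.

**Theorem 2 (Sampling at Every SNR).** *For every admissible alphabet there are $c\in(0,1/2]$ and $C<\infty$ with the following property. Let $Q$ satisfy (3) with $\eta\le c\sqrt u$, and let $\hat\nu$ be the law of the output of Algorithm 1 given $(F,y)$. Then*

$$\mathbb E_{F,y}\,\mathrm{TV}(\hat\nu,\nu)\le\frac{C(1+L)\,d}{\sqrt T}.$$

*For two-letter alphabets one can take $c=1/72$.*

The proof is in Appendix C.

**Remark (Uniformity in the SNR).** If $L\ge C\log(2d/\varepsilon)$, rounding $Q_F^{-1}b_F$ to the alphabet recovers $x^\star$ with probability at least $1-\varepsilon$. This is already a sampler with expected error at most $\varepsilon$. Using Algorithm 1 for smaller $L$, an expected number $O\big(d^2\varepsilon^{-2}\log^2(2d/\varepsilon)\big)$ of denoising steps suffices at every SNR.

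## 5 Quantitative Conditions Beyond Log-Concavity

### 5.1 An Averaged Transport Estimate

Annealing does not need a spectral gap. It only needs to move mass in the directions in which the posterior changes, and the cost of doing so is an $H^{-1}$ norm. For a function $f(x,z)$, define

$$\|f\|_{-1}=\sup\Big\{\mathrm{Cov}_{\mathbb P_b}\big(f,\psi(z)\big):\ \int|\nabla\psi|^2\,d\nu_*\le1\Big\}. \tag{7}$$

Test functions $\psi$ are always bounded and $C^1$, with bounded gradient. This is a Hilbertian seminorm that depends on $F$ and $b$. A Poincaré inequality for $\nu_*$ would bound it for every $f$. We bound it for the coordinates only, and only on average.

**Theorem 3 (Averaged $H^{-1}$ Bound).** *If $R\ge1$ and $\eta\le c\sqrt u$, then*

$$\mathbb E\sum_{j=1}^d\|x_j\|_{-1}^2\le d .$$

The proof compares $x$ and $z$ in both directions. By (5), $z$ equals $b+Kx$ plus small Gaussian noise, so passing from $x$ to $z$ gains a factor $\eta$. This step uses only the operator norm of $K$. In the other direction, we lose a constant that does not depend on the SNR. Write $\mathbb E_F$ for the average over $b$ when the retained set is $F$, with the seminorm taken in that model.

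**Proposition 4 (One-Site Inequality).** *Let $R\ge1$ and $\eta\le1/2$. For every $F$ and every $j\in F$,*

$$\mathbb E_F\|x_j\|_{-1}^2\le C_1\Big(\mathbb E_F\|z_j\|_{-1}^2+\mathbb E_{F\setminus\{j\}}\|z_j\|_{-1}^2\Big).$$

To prove it, we transport the law of $z$ given $x_j=a$ to its law given $x_j=a'$. If the two laws give $z_j$ very different means, this transport can be read off from the one that defines $\|z_j\|_{-1}$. Otherwise, we slide $x_j$ continuously from $a$ to $a'$. Freezing $x_j$ at any real value is equivalent to deleting column $j$ and translating the data, which produces the last term.

That term refers to a different model for each $j$, so it cannot be summed directly using the operator norm of $K$. Random deletion resolves this: the set $F\setminus\{j\}$ is at least $u$ times as likely as $F$, so all the terms belong to a single average. Both results are proved in Appendix B.

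### 5.2 Comparisons

**With the susceptibility criterion.** Suppose that some $\mu_j$ charges two letters. A linear tilt can place its mean midway between two adjacent atoms, so before rescaling $\chi_t(\pi)$ is bounded below uniformly in $t$. Criterion (1) therefore needs $\eta=O(1/L)$, whereas Theorem 2 allows a constant $\eta$. In our argument the susceptibility affects only the running time, and does so polynomially.

**With conditions on small submatrices.** In the original units, (2) allows off-diagonal entries of order $L$. Even $2\times2$ principal submatrices can then have large spectral width. The rows can also have $\ell_1$ norm of order $L\sqrt d$, which rules out Dobrushin-type conditions.

## 6 Case Studies

### 6.1 Ising Models

Taking $\mathcal A=\{\pm1\}$ and $L=\lambda_{\max}(Q)$ in Theorem 2 and the remark following it gives the following.

**Corollary 5 (Ising Posteriors).** *Let $\pi$ be any product measure on $\{\pm1\}^d$, and suppose that*

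$$\lambda_{\max}(Q)-\lambda_{\min}(Q)\le\frac{\sqrt u}{72}\,\lambda_{\max}(Q).$$

*Reveal each coordinate of $x^\star\sim\pi$ independently with probability $u$. Then the posterior given these coordinates and $y=Ax^\star+\sigma w$ can be sampled to expected error $\varepsilon$ with $\mathrm{poly}(d,1/\varepsilon)$ operations.*

In particular, any fixed spectral width $W$ is tractable at SNR $L>72W$ once a fraction $(72W/L)^2$ of the signal is known. Averaging independent samples also approximates the Bayes-optimal estimator of each symbol.

### 6.2 Random Designs

For random designs, the deleted columns only need to exist in the analysis.

**Corollary 6 (Exchangeable Columns).** *Let $A$ consist of the first $d$ columns of a random matrix $\bar A$ with $2d$ exchangeable columns. Suppose that $\sigma^{-2}\bar A^\top\bar A$ satisfies (3), for a given $L$ and $\eta=c/\sqrt2$, with probability at least $1-\delta$. For $\pi=\mu^{\otimes d}$, Algorithm 1 applied to $(A,y)$ has expected error at most*

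$$\delta+C(1+L)\,d^{3/2}/\sqrt T.$$

*Proof.* Apply Theorem 2 to $\bar A$ with $u=1/2$. The event $|F|=d$ has probability at least $1/(2\sqrt d)$. Conditionally on it, $\bar A_F$ has the law of $A$. The algorithm uses only the retained columns. ∎

For example, take a $d'\times d$ matrix with i.i.d. centered sub-Gaussian entries. A sufficiently large constant ratio $d'/d$ then works at every noise level, whereas (1) requires $d'/d\gtrsim L^2$. The corollary also allows arbitrary dependence within each column.

## 7 Discussion and Future Work

In the smoothed model, discrete priors do have an easy region at high SNR. Below a constant condition number, this region extends over all noise levels. The threshold (1) is optimal for Ising posteriors only if the observation may be adversarial.

Three restrictions remain. First, we do not know whether deletion can be avoided for a fixed matrix. The proof uses it only to sum the last term of Proposition 4. Second, the admissible condition number is a constant close to one, and it is natural to ask whether it can grow with the SNR. Third, the proof separates pairs of letters by their sums. It therefore does not cover equally spaced alphabets with four or more letters, or continuous priors.

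## A Proof of Proposition 1

There is $\gamma>0$ for which approximating the maximum cut of a cubic graph within a factor $1-\gamma$ is NP-hard [AK00]. Take a cubic graph on $n$ vertices, with Laplacian $0\preceq\Delta\preceq6I$ and maximum cut $M\ge3n/4$. Assign a block of $n$ coordinates to each vertex, and set

$$Q=LI-\frac\beta n\,\Delta\otimes\mathbf 1\mathbf 1^\top,\qquad \beta=\Big\lceil\frac1{\gamma(1-u)^2}\Big\rceil,\qquad L=\Big\lceil\frac{6\beta}\eta\Big\rceil .$$

Then (3) holds. With probability $1-o(1)$, every block retains $(1-u+o(1))n$ coordinates. Let $\bar n$ be the largest of these counts, and let $m_v\in[-1,1]$ be the sum of the retained spins in block $v$, divided by $\bar n$. The target measure is proportional to

$$\exp\big(2\beta\bar n^2\Phi(m)/n\big),\qquad\Phi(m)=\tfrac14\sum_{\text{edges }vw}(m_v-m_w)^2 .$$

Some configuration has $\Phi\ge(1-o(1))M$. The event $\Phi<(1-\gamma)M$ therefore has probability at most $2^{n^2}e^{-(3/2-o(1))n^2}=o(1)$.

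Since $\Phi$ is convex, the $m_v$ can be rounded to $\pm1$ one at a time without decreasing $\Phi$. A sampler as in the statement would thus find a cut of size at least $(1-\gamma)M$ with probability at least $1/2-o(1)$. ∎

## B Proofs of Section 5

For a linear functional $V$ on test functions and a probability measure $\omega$, put

$$\|V\|_\omega=\sup\Big\{V(\psi):\int|\nabla\psi|^2d\omega\le1\Big\}.$$

Signed measures are viewed as functionals. We will repeatedly use that

$$\omega'\ge\theta\,\omega\quad\Longrightarrow\quad\|V\|_{\omega'}\le\theta^{-1/2}\|V\|_\omega. \tag{8}$$

We write $\langle\cdot\rangle$ for expectation under $\mathbb P_b$, and $\tilde f=f-\langle f\rangle$.

### B.1 Tilting One Coordinate

**Lemma 7.** *Let $R\ge1$, $\eta\le1/2$ and $j\in F$, and let $f$ be a fixed linear function of $(x,z)$. Put $Z_\tau=\langle e^{\tau x_j}\rangle$, and let $\mathrm{Cov}_\tau$ denote covariance under $e^{\tau x_j}\mathbb P_b/Z_\tau$. Then there are functionals $V_r$ such that*

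$$Z_\tau^2\,\mathrm{Cov}_\tau(f,\psi(z))=\sum_{r\in R(\mathcal A+\mathcal A)}e^{\tau r}V_r(\psi),\qquad\mathbb E_F\max_r\|V_r\|_{\nu_*}^2\le C\,\mathbb E_F\|f\|_{-1}^2. \tag{9}$$

*Moreover,*

$$\mathbb E_F\|\tilde x_j\tilde f\|_{-1}^2\le CR^2\,\mathbb E_F\|f\|_{-1}^2. \tag{10}$$

*Proof.* The left side of the identity in (9) equals

$$\langle e^{\tau x_j}\rangle\langle e^{\tau x_j}f\psi\rangle-\langle e^{\tau x_j}f\rangle\langle e^{\tau x_j}\psi\rangle,$$

which has the stated form.

Let $G(b)$ be the value of $\|f\|_{-1}$ at data $b$. By (5), the tilted law is the law of $(x,z-\tau e_j)$ under $\mathbb P_{b+\tau e_j}$. For $|\tau|\le1/R$ we have $e^{-1}\le Z_\tau\le e$, and the tilted law has density at most $e^2$ with respect to $\mathbb P_b$. Therefore

$$\Big\|\sum_re^{\tau r}V_r\Big\|_{\nu_*}\le e^3\,G(b+\tau e_j).$$

Let $n=|\mathcal A+\mathcal A|$. Choose a sign $\epsilon=\epsilon(b)$ with $\epsilon\,(Q^{-1}b)_j\le0$, and put $\tau_i=\epsilon i/(nR)$ for $0\le i<n$. The matrix $(e^{\tau_ir})_{i,r}$ is an invertible Vandermonde matrix that depends only on $\mathcal A$ and $\epsilon$. Hence

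$$\max_r\|V_r\|_{\nu_*}\le C\max_iG(b+\tau_ie_j).$$

By the choice of sign, and since $Q^{-1}\preceq2I$ and $|\tau_i|\le1$,

$$\frac{p(b+\tau_ie_j)}{p(b)}=Z_{\tau_i}\exp\Big(-\tau_i(Q^{-1}b)_j-\tfrac12\tau_i^2(Q^{-1})_{jj}\Big)\ge e^{-2}.$$

Changing variables separately for each sign gives $\mathbb E_FG(b+\tau_ie_j)^2\le2e^2\,\mathbb E_FG(b)^2$. This proves (9).

Finally,

$$\mathrm{Cov}(\tilde x_j\tilde f,\psi)=\partial_\tau\mathrm{Cov}_\tau(f,\psi)\big|_{\tau=0}=\sum_r\big(r-2\langle x_j\rangle\big)V_r(\psi),$$

and $|r-2\langle x_j\rangle|\le4R$. This proves (10). ∎

### B.2 Proof of Proposition 4

**Frozen models.** For $t\in\mathbb R$, replace the prior of $x_j$ by the point mass at $t$. Let $q_t(b)$ be the density of the data in this model, and let $\omega_t$ be its boosted posterior at data $b$. By (4),

$$q_t\,\omega_t(dz)=e^{tz_j-t^2/2}\,q_0\,\omega_0(dz). \tag{11}$$

Thus $w(t)=\log q_t+t^2/2$ is convex, with derivative $m_t=\int z_j\,d\omega_t$. Define

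$$S_t=\partial_t\omega_t=(z_j-m_t)\,\omega_t,\qquad N_t(b)=\|S_t\|_{\omega_t}.$$

We have $q_t(b)=q_0(b-tQe_j)$. By (5), the measure $\omega_t$ at data $b$ is the translate by $te_j$ of the measure $\omega_0$ at data $b-tQe_j$. So for every real $t$,

$$\int q_t(b)N_t(b)^2\,db=\mathbb E_{F\setminus\{j\}}\|z_j\|_{-1}^2=:H_0^2. \tag{12}$$

Put also $H^2=\mathbb E_F\|z_j\|_{-1}^2$.

**Decomposition into pairs.** Let $\rho_a=\mu_j(a)q_a/p$ be the posterior probability of $x_j=a$, so that $\nu_*=\sum_a\rho_a\omega_a$. For two atoms $a<a'$ of $\mu_j$, set

$$\ell=a'-a,\qquad\Gamma=m_{a'}-m_a\ge0,\qquad D=\rho_a\rho_{a'}\|\omega_{a'}-\omega_a\|_{\nu_*}.$$

Since

$$\mathrm{Cov}(x_j,\psi)=\sum_{a<a'}(a'-a)\,\rho_a\rho_{a'}\,(\omega_{a'}-\omega_a)(\psi),$$

it suffices to bound $\mathbb E_F(\ell D)^2$ for each pair. We split according to the size of $\Gamma$, which depends on $b$.

**The case $\Gamma\le\ell/8$.** Let $t=(1-\alpha)a+\alpha a'$ with $\alpha\in[0,1]$, and put

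$$g(t)=(t-a)(a'-t)=\alpha(1-\alpha)\ell^2,\qquad\delta=(1-\alpha)w(a)+\alpha w(a')-w(t).$$

Convexity gives $w(t)\ge w(a)+\alpha\ell m_a$ and $w(t)\ge w(a')-(1-\alpha)\ell m_{a'}$. Averaging these with weights $1-\alpha$ and $\alpha$ yields

$$\delta\le\alpha(1-\alpha)\ell\,\Gamma\le g(t)/8.$$

By (11), with densities taken relative to $\omega_0$,

$$\omega_a^{1-\alpha}\omega_{a'}^\alpha=e^{-\delta}\omega_t,\qquad q_a^{1-\alpha}q_{a'}^\alpha=e^{\delta-g(t)/2}q_t.$$

Let $\theta=\rho_a^{1-\alpha}\rho_{a'}^\alpha$. Then

$$\rho_a\rho_{a'}\le\theta,\qquad\nu_*\ge\theta e^{-\delta}\omega_t,\qquad p\,\theta\le e^{\delta-g(t)/2}q_t.$$

Together with (8), these three inequalities give

$$\sqrt p\,\rho_a\rho_{a'}\|S_t\|_{\nu_*}\le\sqrt{p\,\theta}\;e^{\delta/2}N_t\le e^{\delta-g(t)/4}\sqrt{q_t}\,N_t\le e^{-g(t)/8}\sqrt{q_t}\,N_t.$$

Now use $\omega_{a'}-\omega_a=\int_a^{a'}S_t\,dt$, Minkowski's inequality in $L^2(db)$, and (12):

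$$\Big(\mathbb E_F\big[(\ell D)^2\mathbf 1_{\Gamma\le\ell/8}\big]\Big)^{1/2}\le\ell H_0\int_a^{a'}e^{-g(t)/8}dt\le2\ell H_0\int_0^\infty e^{-\ell v/16}dv=32H_0. \tag{13}$$

The length $\ell$, and with it the SNR, has cancelled.

**The case $\Gamma>\ell/8$.** Apply Lemma 7 with $f=z_j$. Tilting by $e^{\tau x_j}$ changes the weights $\rho_a$ but not the components $\omega_a$. The law of total covariance gives

$$Z_\tau^2\,\mathrm{Cov}_\tau(z_j,\cdot)=\sum_{v,v'}e^{\tau(v+v')}\rho_v\rho_{v'}S_v+\sum_{v<v'}e^{\tau(v+v')}\rho_v\rho_{v'}(m_{v'}-m_v)(\omega_{v'}-\omega_v),$$

where $v,v'$ range over the atoms. By admissibility, $(a,a')$ is the only pair in the second sum with exponent $a+a'$. Also $\|\rho_vS_v\|_{\nu_*}\le\sqrt{\rho_v}N_v$ by (8). Comparing coefficients,

$$\Gamma D\le\|V_{a+a'}\|_{\nu_*}+\sum_v\sqrt{\rho_v}\,N_v. \tag{14}$$

By (12), $\mathbb E_F[\rho_vN_v^2]=\mu_j(v)H_0^2$. So the last sum has second moment at most $|\mathcal A|H_0^2$. Since $\ell<8\Gamma$, (9) gives

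$$\mathbb E_F\big[(\ell D)^2\mathbf 1_{\Gamma>\ell/8}\big]\le128\big(CH^2+|\mathcal A|H_0^2\big). \tag{15}$$

Combining (13) and (15) over all pairs proves the proposition.

With two letters there is only one pair. Setting $\tau=0$ in the covariance identity then gives (14) with $\|z_j\|_{-1}$ in place of $\|V_{a+a'}\|_{\nu_*}$. In that case we may take $C_1=1024+256=1280$. ∎

### B.3 Proof of Theorem 3

Put

$$X=\mathbb E\sum_{j=1}^d\|x_j\|_{-1}^2,\qquad Y=\mathbb E\sum_{j=1}^d\|z_j\|_{-1}^2.$$

The second sum includes the deleted indices.

**Finiteness.** For two configurations $x,x'$, the likelihood ratio of $\mathcal N(b+Kx,K)$ with respect to $\mathcal N(b+Kx',K)$ has second moment $e^{(x-x')^\top K(x-x')}\le e^{4R^2d}$. Cauchy–Schwarz and the Gaussian Poincaré inequality give

$$\big(\langle\psi\mid x\rangle-\langle\psi\mid x'\rangle\big)^2\le e^{4R^2d}\,\big\langle|\nabla\psi|^2\mid x'\big\rangle.$$

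Averaging over independent $x,x'\sim\nu$ shows that $\|x_j\|_{-1}^2\le R^2e^{4R^2d}$ for every $b$. Hence $X<\infty$.

**From $x$ to $z$.** Gaussian integration by parts, conditionally on $x$, gives

$$\mathrm{Cov}(z_j,\psi)=\mathrm{Cov}\big((Kx)_j,\psi\big)+\big\langle(K\nabla\psi)_j\big\rangle.$$

So $\|z_j\|_{-1}\le\|(Kx)_j\|_{-1}+\eta$. Because the seminorm is Hilbertian, every matrix $M$ satisfies

$$\sum_j\|(Mx)_j\|_{-1}^2\le\|M\|^2\sum_j\|x_j\|_{-1}^2. \tag{16}$$

It follows that $\sqrt Y\le\eta\big(\sqrt X+\sqrt d\big)$.

**From $z$ to $x$.** If $j\notin F$, then $\|x_j\|_{-1}=0$. The set $F\setminus\{j\}$ is independent of the event $j\in F$. Proposition 4 therefore gives

$$\mathbb E\|x_j\|_{-1}^2\le C_1(1-u)\Big(\mathbb E\big[\|z_j\|_{-1}^2\mid j\in F\big]+\mathbb E\big[\|z_j\|_{-1}^2\mid j\notin F\big]\Big)\le\frac{C_1}u\,\mathbb E\|z_j\|_{-1}^2 .$$

Thus $X\le C_1Y/u$.

We may assume $C_1\ge1$. Choose $c\le1/(2\sqrt{C_1})$, which allows $c=1/72$ for two letters. The two bounds give $\sqrt X\le\frac12(\sqrt X+\sqrt d)$. Since $X$ is finite, $X\le d$. ∎

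## C Proof of Theorem 2

**From the boosted posterior to the Gibbs sampler.** By (5), one update $x\to z_F\to x'$ is reversible for $\nu$. Its Dirichlet form is $\mathcal D(\phi)=\langle\mathrm{Var}(\phi(x)\mid z)\rangle$. For a function $f(x)$, put

$$\Lambda(f)=\sup\{\mathrm{Cov}_\nu(f,\phi):\mathcal D(\phi)\le1\}.$$

This seminorm depends on the matrix and the data only through $(Q_F,b_F)$.

Given $\phi$, let $\psi(z)=\int\phi\,d\mathsf T_{I,z_F}\pi_F$. Then $\nabla\psi=\mathrm{Cov}(x,\phi\mid z)$. The conditional law of $x$ is a product measure, so $\mathrm{Cov}(x\mid z)\preceq R^2I$ and $|\nabla\psi|^2\le R^2\,\mathrm{Var}(\phi\mid z)$. From

$$\mathrm{Cov}(f,\phi)=\langle\mathrm{Cov}(f,\phi\mid z)\rangle+\mathrm{Cov}(f,\psi)$$

we obtain

$$\Lambda(f)\le\sqrt{\mathrm{Var}_\nu f}+R\,\|f\|_{-1}. \tag{17}$$

We claim that, for every fixed matrix $M$ with $\|M\|\le1$,

$$\mathbb E\sum_j\Lambda(x_j)^2\le4R^2d,\qquad\mathbb E\,\Lambda(\tilde x^\top M\tilde x)^2\le CR^4d^2. \tag{18}$$

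Note that $\mathrm{Var}(x_j)\le R^2$ and $|\tilde x^\top M\tilde x|\le4R^2d$.

If $R\ge1$, the first bound follows from (17) and Theorem 3. For the second, (10), (16) and Theorem 3 give

$$\mathbb E\|\tilde x^\top M\tilde x\|_{-1}^2\le d\sum_j\mathbb E\|\tilde x_j(M\tilde x)_j\|_{-1}^2\le CR^2d\sum_j\mathbb E\|(Mx)_j\|_{-1}^2\le CR^2d^2,$$

and we apply (17) again.

If $R<1$, we are in the log-concave regime of [BH24]. The log-density of $\nu_*$ relative to $\mathcal N(b,K)$ has Hessian $\mathrm{Cov}(x\mid z)\preceq I$, and $K\preceq I/2$. So $\nu_*$ is $1$-strongly log-concave on its affine support. Its Poincaré inequality gives $\|f\|_{-1}^2\le\mathrm{Var}f$, and (18) follows from (17).

**The annealing error.** Condition on $(F,y,\zeta)$. Let $G_s$ be the update kernel at time $s$, with associated $\mathcal D_s$ and $\Lambda_s$. The law $\hat\nu_s$ of the algorithm's state satisfies

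$$\partial_s\hat\nu_s=T\,\hat\nu_s(G_s-I),\qquad\hat\nu_0=\nu_0,$$

and it is positive on the finite support of $\pi_F$. Put $\phi_s=\log(\nu_s/\hat\nu_s)$ and $h_s=\partial_s\log\nu_s$. By reversibility,

$$
\begin{aligned}
\frac d{ds}\mathrm{KL}(\nu_s\|\hat\nu_s)
&=\mathrm{Cov}_{\nu_s}(h_s,\phi_s)-T\sum_{x,x'}\nu_s(x)G_s(x,x')\big[\cosh\big(\phi_s(x')-\phi_s(x)\big)-1\big]\\
&\le\Lambda_s(h_s)\sqrt{\mathcal D_s(\phi_s)}-T\,\mathcal D_s(\phi_s)\\
&\le\frac{\Lambda_s(h_s)^2}{4T}.
\end{aligned}
$$

Pinsker's inequality then gives

$$\mathrm{TV}(\hat\nu_1,\nu)\le\Big(\frac1{8T}\int_0^1\Lambda_s(h_s)^2\,ds\Big)^{1/2}. \tag{19}$$

**Averaging over the data.** Let $\bar x_s$ be the mean of $\nu_s$, and write $\tilde x=x-\bar x_s$. Up to an additive constant,

$$h_s=(\dot b_s-\dot P_s\bar x_s)\cdot x-\tfrac12\,\tilde x^\top\dot P_s\tilde x.$$

By (6), uniformly in $s$,

$$|\dot b_s-\dot P_s\bar x_s|\le B:=C\big(|b_F|+|\zeta|+R\sqrt d\big),\qquad\mathbb EB^2\le C(1+R^2)d.$$

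Hence

$$\Lambda_s(h_s)\le B\Big(\sum_j\Lambda_s(x_j)^2\Big)^{1/2}+\tfrac12\Lambda_s(\tilde x^\top\dot P_s\tilde x). \tag{20}$$

For each $s$, the matrix $P_s$ is the $F$-submatrix of the deterministic matrix

$$Q_s=Q-(1-s)^2\big(Q-(1-\eta)I\big).$$

This matrix has spectrum in $[1-\eta,1]$, and $\|\dot Q_s\|\le2\eta\le1$. Moreover, $(F,b_s)$ has the law of $(F,b_F)$ in the model with matrix $Q_s$. So (18) applies at every $s$, with $M=\dot Q_s$.

Insert (20) into (19) and apply Minkowski's inequality and Cauchy–Schwarz:

$$\mathbb E\,\mathrm{TV}(\hat\nu_1,\nu)\le\frac C{\sqrt T}\Big(\sqrt{(1+R^2)d}\cdot R\sqrt d+R^2d\Big)\le\frac{C(1+L)d}{\sqrt T}.$$

Finally, $\hat\nu$ is the average of $\hat\nu_1$ over $\zeta$, while $\nu$ does not depend on $\zeta$. Convexity of total variation completes the proof. ∎
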